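\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\xx}{\mathrm{x}}
\newcommand{\yy}{\mathrm{y}}
\newcommand{\qed}{\hfill\rule{1.5ex}{1.5ex}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Multiscale Lax Formula and Conditionally Tight Complexity Bounds for Optimal Control with Nonconvex Output Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the time needed to globally solve finite-horizon optimal control problems for $n$-dimensional systems $\dot x=Mx+\varphi(s,Cx,a)$. The nonlinearity, the costs and the state constraint depend on the state only through a $k$-dimensional output $Cx$, and none of them needs to be convex. We fix $k$, the bounds and Lipschitz constants of the data, and the growth rate of $e^{Ms}$. We assume that the Hamiltonian can be evaluated, and we allow an error $\epsilon$ in the cost and in the constraint.
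The governing quantity is $\NN(\epsilon)=\prod_j\max\{1,\sigma_j/\epsilon\}$, where the $\sigma_j^2$ are the eigenvalues of the observability Gramian.
For fixed $\eta>0$ and $\max\{2,\|M\|\}\le\mu\le1/\epsilon$, a \textit{multiscale Lax formula} solves the problem in time $\NN(\epsilon^{1+\eta}\mu^{-2})$, up to polynomial factors.
Conversely, for every pair $(M,C)$, obstacle avoidance encodes the hard instances of Subset Sum with targets as large as $\NN(\epsilon^{1-\eta}\mu^{11})$, again up to a polynomial factor.
For bounded $\|M\|$, the running time is a polynomial in the size of the system times $\exp\big((k/2+\eta)\ln^2(1/\epsilon)/\ln\ln(1/\epsilon)\big)$, and the constant $k/2$ is optimal under the Strong Exponential Time Hypothesis. Under the same hypothesis, we find the order of the exponent for diffusive and oscillatory systems whose norm is a small power of $1/\epsilon$.
\end{abstract}

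\section{Introduction}

Hamilton-Jacobi (HJ) methods find globally optimal controls in the presence of nonlinear dynamics and unsafe regions \cite{mitchell,altarovici}. They do so by tabulating a value function, and in dimension $n$ a table of accuracy $\epsilon$ has $\epsilon^{-\Omega(n)}$ entries. Approximation schemes for kinodynamic planning scale in the same way \cite{donald}. For stochastic control with black-box Lipschitz data, such growth is known to be unavoidable \cite{chowtsitsiklis}. Faster methods therefore use the structure of the problem.

One approach is to compress the problem. Gramians identify the directions that matter for an output \cite{moore}. Reduced models have been combined with HJ equations \cite{kunisch,alla}, and with safety verification through approximate bisimulation \cite{girard} and Krylov subspaces \cite{bak}. Tropical low-rank methods compress the value function instead \cite{akian}. These works do not determine the least possible cost of global optimization.

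Another approach is Lax-Hopf theory, which replaces the table by an optimization problem for each initial state \cite{darbon}. Lee and Tomlin \cite{lee} extended the Lax formula to state constraints; see also \cite{lee2}. Their formula is a convex program if the dynamics has the form $M(s)x+\varphi(s,a)$ and the costs and constraints are convex in the state. The dependence on the control may be nonconvex. Formulae for general nonlinear systems \cite{chow,yegorov} and for collision avoidance \cite{parkinson} are also available, but they lead to nonconvex programs.

A single obstacle is typically enough to leave the convex class of \cite{lee}, and so is a single nonlinear spring. In many large systems, however, these effects involve only a few quantities, such as the position of one body. This paper asks how expensive global optimization is for such systems.

\subsection{Contribution}

We consider the dynamics $Mx+\varphi(s,Cx,a)$ with costs and constraints that depend on $Cx\in\R^k$. Assumption \ref{assum} fixes $k$ and the normalization of the data, and provides an oracle for the Hamiltonian. Let $\ell=\ln(1/\epsilon)$, let $\eta>0$ be fixed, and let $\max\{2,\|M\|\}\le\mu\le1/\epsilon$. Let $\NN(\rho)$ be the product in \eqref{eq:N}, which roughly counts the states that the output distinguishes at resolution $\rho$. The contributions are as follows.
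\begin{enumerate}
\item We give a Lax-type formula for the value and for a control, with error $\epsilon$ in the cost and in the constraint. It can be evaluated in time $\NN(\epsilon^{1+\eta}\mu^{-2})$ up to polynomial factors (Theorems \ref{thm:formula} and \ref{thm:time}).
\item For \emph{every} pair $(M,C)$, we reduce Subset Sum to a feasibility problem with that linear part. The reduction handles up to $\mu\ell^3$ items and, up to a polynomial factor, targets as large as $\NN(\epsilon^{1-\eta}\mu^{11})$ (Theorem \ref{thm:hard}).
\item Under the Strong Exponential Time Hypothesis (SETH), we deduce that the optimal running time for bounded $\|M\|$ is
\[
\exp\Big(\big(\tfrac k2\pm\eta\big)\frac{\ell^2}{\ln \ell}\Big)
\]
times a polynomial in the size of the system. Table \ref{tab} gives the results for a fixed plant and for diffusive and oscillatory systems.
\end{enumerate}
Our class does not contain the convex class of \cite{lee}, since $M$ is constant and the data see only the output. Proposition \ref{prop:full} shows that the second restriction cannot simply be dropped.

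Several ingredients are known. Model reduction followed by a grid method already suggests a quasi-polynomial upper bound with a larger exponent, and the expression $\ell^2/\ln\ell$ is familiar from the metric entropy of entire functions \cite{kolmogorov}. Rounded dynamic programming comes from knapsack algorithms \cite{ibarra}, fast sumsets from Subset Sum and integer programming \cite{koiliaris,jansen}, and dyadic composition of value functions appears in \cite{sarkka}. We use the lower bound of \cite{abboud} for Subset Sum, and we recover controls from convex combinations as in \cite{lee}. To our knowledge, the algorithm that attains the Gramian bound and the reduction for every linear part are new.

\subsection{Organization}

Section \ref{sec:problem} states the problem. Section \ref{sec:formula} develops the formula and the algorithm. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:examples} evaluates the bounds for three classes of systems, and Section \ref{sec:conclusion} concludes.

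Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $t_+=\max\{t,0\}$, and $\ell=\ln(1/\epsilon)$.

\section{Output-Constrained Optimal Control Problem}
\label{sec:problem}

For an initial state $x\in\R^n$ with $\|x\|\le1$, define
\begin{align}
&\vartheta^\epsilon(x)\coloneqq\inf_\alpha\int_0^1L(s,\yy(s),\alpha(s))\,ds+g(\yy(1))\label{eq:cost}\\
&\text{subject to }\begin{cases}
\dot\xx(s)=M\xx(s)+\varphi(s,\yy(s),\alpha(s)),\quad \xx(0)=x,\\
\yy(s)=C\xx(s),\quad \alpha(s)\in A,\\
c(s,\yy(s))\le\epsilon,
\end{cases}\quad s\in[0,1],\label{eq:const}
\end{align}
where $\alpha$ is measurable and $\inf\emptyset=\infty$. Following \cite{lee}, the value of the problem is $\vartheta(x)\coloneqq\lim_{\epsilon\downarrow0}\vartheta^\epsilon(x)$. By monotonicity, $\vartheta^\epsilon\le\vartheta$.

\begin{assumption}[Normalization and access to the data]\label{assum}
Constants $k\ge1$ and $\Lambda\ge2$ are fixed, and
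\begin{enumerate}
\item $M\in\mathbb Q^{n\times n}$ and $C\in\mathbb Q^{k\times n}$ satisfy $M+M^\top\preceq2\Lambda I$ and $CC^\top=I$;
\item $A$ is a nonempty compact set of any finite dimension, $\varphi$ and $L$ are continuous, and $\|\varphi\|,|L|,|g|\le\Lambda$;
\item $\varphi$, $L$, $g$ and $c$ are $\Lambda$-Lipschitz in the time and in the output;
\item an oracle evaluates $g$ and $c$. Given $(s,y)$, $p\in\R^n$ and $p_0\ge0$, it also returns a control that minimizes $p\cdot\varphi(s,y,a)+p_0L(s,y,a)$ over $A$, together with the values of $\varphi$ and $L$ there. The minimum and the values are accurate to a requested tolerance.
\end{enumerate}
\end{assumption}
The first item gives $\|e^{Ms}\|\le e^{\Lambda s}$ for $s\ge0$. The last item amounts to evaluating the Hamiltonian.

An \emph{$\epsilon$-solution} at $x$ is a number $v\in\R\cup\{\infty\}$ with $v\le\vartheta(x)+\epsilon$ and, if $v<\infty$, a piecewise constant control that satisfies \eqref{eq:const} and has cost at most $v$. In particular,
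\begin{equation}\label{eq:sandwich}
\vartheta^\epsilon(x)\le v\le\vartheta(x)+\epsilon.
\end{equation}
Running time counts bit operations and oracle calls. We denote the bit size of $(M,C)$ by $\Sigma$.

We fix a rational $\eta\in(0,1]$ and let $\mu$ be a given number with
\[
\max\{2,\|M\|\}\le\mu\le1/\epsilon.
\]
All statements are for $\epsilon\le\epsilon_0(k,\Lambda,\eta)$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ and depend only on $k,\Lambda,\eta$. In the expressions $\epsilon^{-O(k/\eta)}$, $\epsilon^{-O(1)}$ and $\Sigma^{O(1)}$, the constants are absolute.

For $\tau\in(0,1]$, the observability Gramian is
\[
W_\tau\coloneqq\int_0^\tau e^{M^\top s}C^\top Ce^{Ms}\,ds.
\]
Let $\sigma_1(\tau)\ge\sigma_2(\tau)\ge\cdots$ be the square roots of its eigenvalues, followed by zeros. They are the singular values of the observation map $x\mapsto Ce^{M\cdot}x\in L^2(0,\tau)$. We write $W=W_1$ and $\sigma_j=\sigma_j(1)$, and define
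\begin{equation}\label{eq:N}
\NN(\rho)\coloneqq\prod_j\max\{1,\sigma_j/\rho\}.
\end{equation}

\begin{lemma}\label{lem:taylor}
Suppose Assumption \ref{assum} holds. On any subinterval of $[0,1]$ of length $\tau$, the function $Ce^{Ms}x$ is within $e^\Lambda(\mu\tau)^r\|x\|/r!$ of a polynomial of degree less than $r$ that depends linearly on $x$. Consequently,
\begin{equation}\label{eq:decay}
\sigma_{kr+1}(\tau)\le e^\Lambda\sqrt\tau\,(\mu\tau)^r/r!,\qquad r\ge0,
\end{equation}
and for $\rho\le1/2$ only $O(\mu+\ln(1/\rho))$ indices satisfy $\sigma_j(\tau)\ge\rho\sqrt\tau$.
\end{lemma}
\textbf{Proof.} The $r$-th derivative has norm at most $e^\Lambda\mu^r\|x\|$, so Taylor's theorem gives the first claim. The Taylor polynomials lie in a space of dimension $kr$, which gives \eqref{eq:decay}. Finally, $\mu^r/r!\le e^{-r}$ for $r\ge e^2\mu$. \qed

\section{The Multiscale Lax Formula and Optimal Control}
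\label{sec:formula}

Over a time window of length $u$, the state moves from $x$ to $e^{Mu}x+d$. We call $d$ the \emph{displacement}. The classical Lax formula is an infimal convolution because the cost of a displacement does not depend on $x$. In our problem it does depend on $x$, but only through the free output $Ce^{Ms}x$ on the window. By Lemma \ref{lem:taylor}, a short window admits only polynomially many distinguishable free outputs. One step of dynamic programming is thus a small number of convolutions. We make this precise in three steps: 1) rounding, 2) the formula and its accuracy, and 3) its evaluation.

\subsection{Rounding adapted to the Gramian}

\begin{lemma}\label{lem:round}
Suppose Assumption \ref{assum} holds, and let $\tau\in(0,1]$ and $\rho\in(0,1/2]$. There is an inner-product norm $\|\cdot\|_{[\tau]}$ on $\R^n$ and, for each $R>0$, a map $x\mapsto\hat x$ from the ball $\|x\|\le R$ to a lattice, such that
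\begin{enumerate}
\item $\max_{s\in[0,\tau]}\|Ce^{Ms}x\|\le\|x\|_{[\tau]}\le O(\sqrt\mu\ln(1/\rho))\|x\|$ for all $x\in\R^n$;
\item $\|\hat x\|\le\|x\|$ and $\|x-\hat x\|_{[\tau]}\le O(\rho\mu\ln^{3/2}(1/\rho))R$;
\item the lattice has one basis vector for each $j$ with $b_j\coloneqq\sigma_j(\tau)/(\rho\sqrt\tau)\ge1$, and its points of norm at most $R$ have integer coordinates in $\prod_j[-b_j,b_j]$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} See Appendix \ref{app:round}.

Set $\rho=5\epsilon^{1+\eta}\mu^{-2}$. Let $\gamma$, $h$ and $\delta$ be the largest powers of two such that
\[
\gamma\le\epsilon^{1+\eta/4},\qquad h\le\epsilon^{\eta/4}/\mu,\qquad\delta\le\gamma/\mu.
\]
Here $\gamma=o(\epsilon)$ is the working accuracy, and $h$ and $\delta$ are the lengths of the longest and shortest windows. Define the radii $R_u=\Lambda ue^{\Lambda u}$ and $\bar R_t=(1+\Lambda t)e^{\Lambda t}$. They satisfy
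\begin{equation}\label{eq:radii}
e^{\Lambda u}R_u+R_u\le R_{2u},\qquad e^{\Lambda u}\bar R_t+R_u\le\bar R_{t+u}.
\end{equation}
We use Lemma \ref{lem:round} in three ways:
\begin{itemize}
\item $[\cdot]_u$, with $\tau=1$ and $R=R_u$, rounds displacements over windows of length $u$;
\item $[\cdot]$, with $\tau=1$ and $R=\bar R_1$, rounds states;
\item $\langle\cdot\rangle$, with $\tau=h$ and $R=\bar R_1$, retains only what is visible in the output for a time $h$.
\end{itemize}
A point of the third lattice with norm at most $\bar R_t$ is called a \emph{context} at time $t$. Since $\gamma h\ge\epsilon^{1+\eta/2}/(4\mu)$, each of the three maps satisfies
\begin{equation}\label{eq:rounderr}
\|x-\hat x\|_{[\tau]}\le\gamma hR.
\end{equation}

\subsection{The multiscale Lax formula}

For each dyadic interval $I\subset[0,1]$ of length $u\in[\delta,h]$ and each context $q$ at its left endpoint, we define a table $\DD(I,q)$ of pairs $(d,\lambda)$. The displacement $d$ lies in the lattice of $[\cdot]_u$ and has norm at most $R_u$. The cost $\lambda$ lies in $\gamma\delta\Z$.

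On the shortest windows we convexify the velocities and costs, as in \cite{lee}:
\[
\BB(s,y)\coloneqq\text{Conv}\{(\varphi(s,y,a),\lambda)~|~a\in A,\ L(s,y,a)\le\lambda\le\Lambda\}.
\]
Distances to this set are measured in the norm $(\|d\|_{[1]}^2+\lambda^2)^{1/2}$. Let $I=[t,t+\delta]$. If $c(t,Cq)>\epsilon/2$, then $\DD(I,q)$ is empty. Otherwise, it is any set of pairs of the above form such that
\begin{equation}\label{eq:leaf}
\text{dist}\big(\tfrac1\delta(d,\lambda),\BB(t,Cq)\big)\le\gamma
~\Rightarrow~(d,\lambda)\in\DD(I,q)~\Rightarrow~
\text{dist}\big(\tfrac1\delta(d,\lambda),\BB(t,Cq)\big)\le2\gamma.
\end{equation}
If $I$ has left half $I'$ and right half $I''$, each of length $u$, then
\begin{equation}\label{eq:merge}
\begin{split}
\DD(I,q)\coloneqq\big\{\big([e^{Mu}d']_{2u}+[d'']_{2u},\ \lambda'+\lambda''\big)~\big|~&(d',\lambda')\in\DD(I',q),\\
&(d'',\lambda'')\in\DD(I'',\langle e^{Mu}q+d'\rangle)\big\}.
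\end{split}
\end{equation}
Finally, we define $V_t(z)$ for $t\in\{0,h,\dots,1\}$ and for $z$ in the lattice of $[\cdot]$ with $\|z\|\le\bar R_t$. Let $V_1(z)$ be a multiple of $\gamma\delta$ nearest to $g(Cz)$, and let
\begin{equation}\label{eq:lax}
V_t(z)\coloneqq\min_{(d,\lambda)\in\DD([t,t+h],\langle z\rangle)}\Big\{\lambda+V_{t+h}\big([e^{Mh}z]+[d]\big)\Big\}.
\end{equation}
Rounding does not increase norms, so \eqref{eq:radii} shows that all these expressions are defined. We call \eqref{eq:leaf}--\eqref{eq:lax} the multiscale Lax formula.

\begin{theorem}\textnormal{\textbf{(The multiscale Lax formula)}}\label{thm:formula}
Suppose Assumption \ref{assum} holds. For every $\|x\|\le1$, the number $v=V_0([x])+\epsilon/2$ is the value of an $\epsilon$-solution at $x$. In particular, it satisfies \eqref{eq:sandwich}.
\end{theorem}

\subsection{Optimal control analysis using the multiscale Lax formula}

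To prove Theorem \ref{thm:formula}, we unfold the recursion. Let $t_i=i\delta$ and $I_i=[t_i,t_{i+1}]$ for $0\le i<1/\delta$. Take any points $d_i$ of the lattice of $[\cdot]_\delta$ with $\|d_i\|\le R_\delta$. Starting from $d_{I_i}=d_i$ and $z_0=[x]$, define
\begin{equation}\label{eq:unfold}
\begin{aligned}
&d_I=[e^{Mu}d_{I'}]_{2u}+[d_{I''}]_{2u},\qquad z_{t+h}=[e^{Mh}z_t]+[d_{[t,t+h]}],\\
&q_{[t,t+h]}=\langle z_t\rangle,\qquad q_{I'}=q_I,\qquad q_{I''}=\langle e^{Mu}q_I+d_{I'}\rangle,\qquad y_i=Cq_{I_i}.
\end{aligned}
\end{equation}
The context $q_{I_i}$ depends only on $x,d_0,\dots,d_{i-1}$. By \eqref{eq:merge} and \eqref{eq:lax},
\begin{equation}\label{eq:unfolded}
V_0([x])=\min\Big\{\sum_i\lambda_i+V_1(z_1)~\Big|~(d_i,\lambda_i)\in\DD(I_i,q_{I_i})\text{ for all }i\Big\}.
\end{equation}

\begin{lemma}\label{lem:track}
Suppose Assumption \ref{assum} holds. Let $\alpha$ be a control such that
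\begin{equation}\label{eq:match}
\|d_i-\bar d_i\|_{[1]}\le2\gamma\delta\quad\text{for all }i,\qquad\text{where }\bar d_i\coloneqq\int_{I_i}\varphi(t_i,y_i,\alpha(s))\,ds.
\end{equation}
Then its output satisfies $\|\yy(s)-y_i\|=O(\gamma)$ for $s\in I_i$, and $\|\yy(1)-Cz_1\|=O(\gamma)$.
\end{lemma}
\textbf{Proof.} (i) Rounding errors.

Let $x_0=x$ and $x_{i+1}=e^{M\delta}x_i+\bar d_i$. Without rounding, and with $\bar d_i$ in place of $d_i$, \eqref{eq:unfold} would give $q_{I_i}=x_i$. The intervals whose displacements enter $q_{I_i}$ tile $[0,t_i]$. By linearity, $q_{I_i}-x_i$ is therefore a sum of terms $e^{M(t_i-t')}\mathrm e$, where $\mathrm e$ is an error made at a time $t'\le t_i$, and each error appears at most once.

The errors of $\langle\cdot\rangle$ in this sum are made in the same window of length $h$ as $I_i$, so $t_i-t'\le h$ for them. Lemma \ref{lem:round} and \eqref{eq:rounderr} thus bound the contributions to $\|y_i-Cx_i\|$ as follows.
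\begin{itemize}
\item The differences $d_j-\bar d_j$ contribute at most $2\gamma$ in total.
\item For each of the $O(\ell)$ lengths $u$, the map $[\cdot]_u$ makes at most $2/u$ errors, each contributing $O(\gamma hu)$.
\item The map $[\cdot]$ makes at most $2/h+1$ errors, each contributing $O(\gamma h)$.
\item The map $\langle\cdot\rangle$ makes $O(\ell)$ relevant errors, each contributing $O(\gamma h)$.
\end{itemize}
Since $\ell h=o(1)$, we obtain $\|y_i-Cx_i\|=O(\gamma)$. The same count gives $\|Cz_1-Cx_{1/\delta}\|=O(\gamma)$.

\noindent(ii) Time discretization.

We have $\|\xx(s)\|\le\bar R_1$, so $\|\dot\xx\|=O(\mu)$ and $\xx$ moves by $O(\gamma)$ on $I_i$. Also, $e^{Ms}$ is within $O(\gamma)$ of the identity for $0\le s\le\delta$. Variation of constants and (i) give
\[
\|\xx(t_{i+1})-x_{i+1}\|\le(e^{\Lambda\delta}+\Lambda\delta)\|\xx(t_i)-x_i\|+O(\gamma\delta).
\]
Hence $\|\xx(t_i)-x_i\|=O(\gamma)$ for all $i$, and the lemma follows. \qed

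\medskip
\noindent\textbf{Proof of Theorem \ref{thm:formula}.} (i) $v\le\vartheta(x)+\epsilon$.

We may assume $\vartheta(x)<\infty$. Choose a control $\alpha$ with $c\le\gamma$ along its trajectory and with cost at most $\vartheta(x)+\gamma$. For $i=0,1,\dots$, the point $y_i$ is determined by the earlier choices. Set $d_i=[\bar d_i]_\delta$, and let $\lambda_i$ be a multiple of $\gamma\delta$ nearest to $\bar\lambda_i=\int_{I_i}L(t_i,y_i,\alpha(s))\,ds$.

The point $(\bar d_i,\bar\lambda_i)/\delta$ belongs to $\BB(t_i,y_i)$. Its distance to $(d_i,\lambda_i)/\delta$ is at most $O(\gamma h)+\gamma/2\le\gamma$. Thus \eqref{eq:match} holds, and Lemma \ref{lem:track} gives $c(t_i,y_i)\le O(\gamma)<\epsilon/2$. By \eqref{eq:leaf}, the sequence $(d_i,\lambda_i)$ is admissible in \eqref{eq:unfolded}. By Lemma \ref{lem:track} again, its objective is within $O(\gamma)$ of the cost of $\alpha$. Therefore $V_0([x])\le\vartheta(x)+O(\gamma)$.

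\noindent(ii) Construction of a control.

Suppose $v<\infty$, and take a minimizer of \eqref{eq:unfolded}. By \eqref{eq:leaf}, each $(d_i,\lambda_i)/\delta$ is within $2\gamma$ of a finite convex combination
\begin{equation}\label{eq:witness}
\sum_j\theta_j\big(\varphi(t_i,y_i,a_j),\lambda^j\big),\qquad a_j\in A,\quad\lambda^j\ge L(t_i,y_i,a_j).
\end{equation}
On $I_i$, let $\alpha$ apply each $a_j$ for a time $\theta_j\delta$. Then \eqref{eq:match} holds, and $\int_{I_i}L(t_i,y_i,\alpha(s))\,ds\le\lambda_i+2\gamma\delta$. By Lemma \ref{lem:track}, the trajectory satisfies $c\le\epsilon/2+O(\gamma)\le\epsilon$, and its cost is at most $V_0([x])+O(\gamma)\le v$. \qed

\subsection{Numerical Algorithm}

Algorithm \ref{alg} evaluates the formula. Its main operation is the sumset $P+Q=\{p+q~|~p\in P,\,q\in Q\}$.

\begin{algorithm}
\caption{Computing an $\epsilon$-solution by the multiscale Lax formula}\label{alg}
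\begin{algorithmic}[1]
\State \textbf{Input:} $M$, $C$, the oracle, accuracy $\epsilon$, initial state $x$
\State \textbf{Output:} an $\epsilon$-solution at $x$
\State Diagonalize $W_1$ and $W_h$, and form the lattices of Lemma \ref{lem:round}
\State Compute the tables \eqref{eq:leaf} and the combinations \eqref{eq:witness} by the Frank-Wolfe method
\State For $u=\delta,2\delta,\dots,h/2$, compute the tables \eqref{eq:merge} by sumsets
\State For $t=1-h,1-2h,\dots,0$, compute $V_t$ in \eqref{eq:lax} by sumsets
\State Set $v=V_0([x])+\epsilon/2$; if $v<\infty$, trace back a minimizer and form $\alpha$ from \eqref{eq:witness}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\textnormal{\textbf{(Running time)}}\label{thm:time}
Suppose Assumption \ref{assum} holds and $\max\{2,\|M\|\}\le\mu\le1/\epsilon$. Algorithm \ref{alg} computes an $\epsilon$-solution in time
\[
\NN(\epsilon^{1+\eta}\mu^{-2})\cdot\epsilon^{-O(k/\eta)}\,\Sigma^{O(1)}.
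\]
The same table $V_0$ gives the values \eqref{eq:sandwich} for all $\|x\|\le1$.
\end{theorem}
\textbf{Proof.} Write $\NN=\NN(\rho/5)$. Finite precision is treated in Appendix \ref{app:bits}.

\noindent\textbf{Step 1: contexts.} Let $r=\lceil20/\eta\rceil$. By \eqref{eq:decay}, $\sigma_{kr+1}(h)/\sqrt h\le e^\Lambda\epsilon^5<\rho$. The lattice of $\langle\cdot\rangle$ thus has rank at most $kr$, and each $b_j$ is at most $e^\Lambda\epsilon^{-4}$. Hence there are $\epsilon^{-O(k/\eta)}$ contexts.

\noindent\textbf{Step 2: sumsets.} For $\tau=1$ and any $R$, sums of two lattice points of norm at most $R$ lie in an integer box with at most
\[
\prod_{b_j\ge1}(4b_j+1)\le\prod_{b_j\ge1}5\sigma_j/\rho\le\NN
\]
points. All finite costs are bounded multiples of $\gamma\delta$, so they take $\epsilon^{-O(1)}$ values. Encode the box and the cost as one integer in mixed radix. A sumset is then the support of a product of two polynomials of degree $\NN\epsilon^{-O(1)}$. Since $\ln\NN\le\epsilon^{-O(1)}$ by Lemma \ref{lem:taylor}, fast multiplication computes it in time $\NN\epsilon^{-O(1)}$.

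To compute \eqref{eq:merge}, partition $\DD(I',q)$ according to the context $q'=\langle e^{Mu}q+d'\rangle$. After rounding, each part contributes one sumset with $\DD(I'',q')$. To compute \eqref{eq:lax}, form for each context $q$ the sumset
\[
\{(z',V_{t+h}(z'))~|~V_{t+h}(z')<\infty\}+\{(-[d],\lambda)~|~(d,\lambda)\in\DD([t,t+h],q)\}.
\]
If $\langle z\rangle=q$, then $V_t(z)$ is the least cost paired with $[e^{Mh}z]$ in this set. There are $O(1/\delta)$ intervals, so $\epsilon^{-O(k/\eta)}$ sumsets suffice. Rounding a table entry takes polynomial time.

\noindent\textbf{Step 3: shortest windows.} The oracle minimizes any linear function $p\cdot d+p_0\lambda$ over $\BB(t,y)$. Indeed, if $p_0<0$, we take $\lambda=\Lambda$ and call the oracle with $p_0=0$. By Lemma \ref{lem:round}, $\BB(t,y)$ has diameter $\epsilon^{-O(1)}$ in our norm. After $j$ steps, the Frank-Wolfe method minimizes a squared distance up to an error $O(\text{diam}^2/j)$, also with an oracle of that accuracy \cite{jaggi}.

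Thus $\epsilon^{-O(1)}$ calls produce a combination \eqref{eq:witness} whose distance to a given $(d,\lambda)/\delta$ is within $\gamma/4$ of the minimum. We accept the pair if that distance is at most $3\gamma/2$, which ensures \eqref{eq:leaf}. Each table has at most $\NN\epsilon^{-O(1)}$ candidates.

\noindent\textbf{Step 4: the control.} To decompose a given entry in \eqref{eq:merge} or \eqref{eq:lax}, scan one summand and look up the other. Tracing back a minimizer requires $O(1/\delta)$ such decompositions. \qed

\begin{remark}
A semi-Lagrangian scheme on a reduced model rounds the whole state in each of about $1/\epsilon$ steps, so its usual error estimate asks for resolution $\epsilon^2$. For long integrator chains, $\NN(\epsilon^2)$ is about the fourth power of $\NN(\epsilon)$. Formula \eqref{eq:merge} avoids this loss because it uses a fine resolution only for small displacements.
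\end{remark}

\section{Complexity Analysis for the Output-Constrained Problem}
\label{sec:lower}

\subsection{A reduction for every linear part}

An instance of Subset Sum consists of positive integers $w_1,\dots,w_m$ and a target $w_0\ge\max_iw_i$. It asks whether some of the items $w_1,\dots,w_m$ sum to $w_0$.

\begin{theorem}\textnormal{\textbf{(Encoding of Subset Sum)}}\label{thm:hard}
Let $(M,C)$ be any pair as in Assumption \ref{assum}. Consider a Subset Sum instance with
\begin{equation}\label{eq:capacity}
m\le\mu\ell^3,\qquad w_0<\epsilon^{22k/\eta}\,\NN(\epsilon^{1-\eta}\mu^{11}).
\end{equation}
In time polynomial in $\Sigma$, $\mu$ and $\ell$, one can construct explicit data satisfying Assumption \ref{assum}, with $A=[-1,1]$ and $L=g=0$, such that $\vartheta(0)=0$ if the instance is solvable and $\vartheta^\epsilon(0)=\infty$ otherwise. The oracle for these data runs in polynomial time.
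\end{theorem}

In the construction, the first output passes above or below each of a row of obstacles, and passing above adds a prescribed vector to the state. The control is then switched off while the output must stay near zero. This is possible only if the added vectors cancel.

\medskip
\noindent\textbf{Proof.} In this proof, $\rho=\epsilon^{1-\eta}\mu^{11}$. Let $r=\lceil10/\eta\rceil$, let $u$ be the largest power of two not exceeding $\epsilon^{\eta/5}/\mu$, and set
\[
t_*=(r+2)u,\qquad\zeta=2^{-r-1}u.
\]
Then $\mu t_*=o(1)$ and $(\mu t_*)^r=O(\epsilon^2)$. Let $b^\top$ be the first row of $C$, so that $\|b\|=1$ and $\yy_1=b^\top\xx$. Write $W'=W_{1-t_*}$ and $\|x\|_{W'}=(x^\top W'x)^{1/2}$.

\noindent\textbf{Step 1: storage directions.} Let $\mathcal K=\text{span}\{b,Mb,\dots,M^{r-1}b\}$, and let $Z$ be the set of vectors that are $W'$-orthogonal to $\mathcal K$. Choose an orthonormal basis $v_j$ of $Z$ that is also $W'$-orthogonal, ordered so that $\sigma_j'=\|v_j\|_{W'}$ is nonincreasing. Extend this sequence by zeros.

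Since $Z$ has codimension at most $r$, we have $\sigma_j'\ge\sigma_{j+r}(1-t_*)$. By Lemma \ref{lem:taylor}, the observation map on $[1-t_*,1]$ is within $O(\epsilon^2)$ of a map of rank at most $kr$. Weyl's inequality for singular values gives
\begin{equation}\label{eq:interlace}
\sigma_j\ge\sigma_j'\ge\sigma_{j+(k+1)r}-O(\epsilon^2).
\end{equation}
Let $D$ be the number of indices with $\sigma_j'\ge\rho/2$. By Lemma \ref{lem:taylor}, $D=O(\mu\ell)$. For $j\le D$, define
\[
B_j=\lceil2\sigma_j'/\rho\rceil,\qquad f_j=3\epsilon\,v_j/\sigma_j'.
\]
The vectors $f_j$ are $W'$-orthogonal to each other and to $\mathcal K$, and
\begin{equation}\label{eq:fj}
\|f_j\|_{W'}=3\epsilon,\qquad B_j\|f_j\|\le12\epsilon/\rho.
\end{equation}
If $\sigma_{j+(k+1)r}\ge\rho$, then \eqref{eq:interlace} gives $j\le D$ and $B_j\ge\sigma_{j+(k+1)r}/\rho$. Each of the first $(k+1)r\le22k/\eta$ factors of $\NN(\rho)$ is at most $1/\epsilon$. Hence $B_1\cdots B_D\ge\epsilon^{22k/\eta}\NN(\rho)>w_0$.

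\noindent\textbf{Step 2: numbers as vectors.} Write $w_i=\sum_{j\le D}w_{ij}B_1\cdots B_{j-1}$ with digits $0\le w_{ij}<B_j$. Define
\[
\xi_0=-\sum_jw_{0j}f_j,\qquad\xi_i=\sum_jw_{ij}f_j\quad(1\le i\le m).
\]
For each $j<D$, append $m$ copies of the carry vector $f_{j+1}-B_jf_j$. This gives a list $\xi_0,\dots,\xi_{S-1}$ with $S=1+mD=O(\mu^2\ell^4)$. By \eqref{eq:fj}, $\|\xi_i\|=O(\sqrt D\,\epsilon/\rho)$.

The instance is solvable if and only if
\begin{equation}\label{eq:cancel}
\sum_i\beta_i\xi_i=0\quad\text{for some }\beta\in\{0,1\}^S\text{ with }\beta_0=1.
\end{equation}
Indeed, adding at most $m$ numbers digit by digit produces carries of at most $m$, so a solution gives \eqref{eq:cancel}. Conversely, the linear map $f_j\mapsto B_1\cdots B_{j-1}$ sends $\xi_0$ to $-w_0$, the next $m$ vectors to the items, and every carry vector to zero.

\noindent\textbf{Step 3: the control problem.} Divide $[0,u]$ into slots $J_0,\dots,J_{S-1}$ of length $\Delta=u/S$. Let $\chi(s)=\text{dist}(s,\Delta\Z)$ on $[0,u]$ and $\chi=0$ afterwards. Let $\psi=\zeta\chi$. Let $\psi_-$ equal $\psi$ on $J_0$ and zero elsewhere. Define $p_i\in\R^n$ by
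\begin{equation}\label{eq:pi}
\Big(\int_{J_i}e^{M(t_*-s)}\psi(s)\chi(s)\,ds\Big)p_i=\xi_i.
\end{equation}
The matrix equals $(\zeta\Delta^3/12)(I+o(1))$. Therefore
\[
\|p_i\|=O\big(\sqrt D\,(\epsilon/\rho)\,u^{-4}S^3\big)=O(\epsilon^{\eta/5}\ell^{13})\le1.
\]
Let $p(s)=\chi(s)p_i$ on $J_i$ and $p=0$ after time $u$. The data are
\begin{align*}
\varphi(s,y,a)&=p(s)\,\text{sat}(y_1)+(t_*-s)_+\,a\,b,\qquad c=\max\{c_1,c_2\}-\epsilon,\\
c_1(s,y)&=\min\{|y_1-\psi_-(s)|,\,|y_1-\psi(s)|\}-(s-u)_+,\\
c_2(s,y)&=\|y\|-(t_*-s)_+,
\end{align*}
where $\text{sat}$ clips to $[-1,1]$. Items 2) and 3) of Assumption \ref{assum} hold with constant $2$, and the oracle only has to compare $a=1$ with $a=-1$. Appendix \ref{app:bits} explains how to make the data rational.

Every trajectory from $x=0$ has norm $O(u^2)$, so the clipping is never active. With $\omega(s)=(t_*-s)_+\alpha(s)$, we have
\begin{equation}\label{eq:voc}
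\xx(t_*)=\int_0^ue^{M(t_*-s)}p(s)\yy_1(s)\,ds+\int_0^{t_*}e^{M(t_*-s)}b\,\omega(s)\,ds.
\end{equation}
After time $t_*$, the dynamics is $\dot\xx=M\xx$.

\noindent\textbf{Step 4: solvable instances.} Let $\beta$ satisfy \eqref{eq:cancel}, and set $Y=\beta_i\psi$ on $J_i$. On $[0,u]$, apply
\[
\omega=\dot Y-b^\top(M\xx+pY).
\]
The trajectory solves $\dot\xx=(I-bb^\top)(M\xx+pY)+b\dot Y$ and has $\yy_1=Y$. Gronwall's inequality gives $\|\xx\|=O(\zeta u)$, so $|\omega|\le\zeta+o(\zeta)\le2\zeta$.

We next cancel the effect of this input on the state. For $1\le j\le r$, set
\[
\omega(s)=(-1)^j\binom rj\omega(s-ju),\qquad s\in(ju,(j+1)u],
\]
and set $\omega=0$ afterwards. On $[0,(r+1)u]$ we have $|\omega|\le2^{r+1}\zeta=u\le t_*-s$, so the control is admissible. By \eqref{eq:pi}, the first integral in \eqref{eq:voc} is $\sum_i\beta_i\xi_i=0$. The second is
\[
e^{Mu}(e^{Mu}-I)^r\int_0^ue^{M(u-s)}b\,\omega(s)\,ds,
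\]
which has norm $O(\epsilon^2)$. Hence $\|\yy\|\le\epsilon$ on $[t_*,1]$, and $c\le0$ there.

On $[0,t_*]$, we have $\|\dot\xx\|=O(\mu u^2+u)\le1$. This gives $c_2\le\|\yy(t_*)\|\le\epsilon$. Also $c_1=0$ on $[0,u]$, and $c_1\le0$ on $[u,t_*]$ because $\yy_1(u)=0$. The trajectory is feasible, so $\vartheta(0)=0$.

\noindent\textbf{Step 5: the converse.} Suppose a trajectory satisfies $c\le\epsilon$, so that $c_1,c_2\le2\epsilon$. In a slot $J_i$ with $i\ge1$, the set where $\psi>4\epsilon$ is an interval. By continuity, $\yy_1$ stays within $2\epsilon$ of the same branch, $0$ or $\psi$, on that interval. On the rest of the slot, the branches are within $4\epsilon$ of each other. On $J_0$ they coincide. Thus there is $\beta\in\{0,1\}^S$ with $\beta_0=1$ and $|\yy_1-\beta_i\psi|\le6\epsilon$ on each $J_i$.

The first integral in \eqref{eq:voc} is therefore within $O(\epsilon u)$ of $\sum_i\beta_i\xi_i$. By Taylor's theorem, the second is within $O(\epsilon^2)$ of $\mathcal K$. The constraint $c_2\le2\epsilon$ on $[t_*,1]$ gives $\|\xx(t_*)\|_{W'}\le2\epsilon$. Since $Z$ and $\mathcal K$ are $W'$-orthogonal,
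\[
\Big\|\sum_i\beta_i\xi_i\Big\|_{W'}\le2\epsilon+o(\epsilon)<3\epsilon.
\]
The sum is an integer combination of the $f_j$, so it vanishes by \eqref{eq:fj}. This is \eqref{eq:cancel}. \qed

\begin{remark}
Along all trajectories, the dynamics in Theorem \ref{thm:hard} is $\dot x=(M+p(s)b^\top)x+(t_*-s)_+ab$. It is linear, with a scalar control. The only convexity condition of \cite{lee} that fails on these trajectories is the one on the state constraint.
\end{remark}

\subsection{Comparison of the upper and lower bounds}

SETH states that for every $\theta>0$ there is a clause width for which satisfiability with $N$ variables cannot be decided in time $O(2^{(1-\theta)N})$ \cite{impagliazzo}. Under SETH, Abboud, Bringmann, Hermelin and Shabtay \cite{abboud} proved the following: for every $\theta>0$ there is $\theta'>0$ such that Subset Sum cannot be decided in time $O(w_0^{1-\theta}2^{\theta'm})$.

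Bellman's algorithm takes $O(mw_0)$ steps, which is $O(2^{\theta'm})$ when $m\ge(2/\theta')\log_2w_0$. SETH thus implies:
\begin{itemize}
\item[(H)] For every $\theta>0$ there is $K$ such that the instances with $m\le K\ln w_0$ cannot be decided in time $O(w_0^{1-\theta})$.
\end{itemize}
The lower bounds below hold even if only the number $v$ in \eqref{eq:sandwich} is required. They also allow the algorithm to read the explicit data and to spend an additional factor polynomial in their length.

\begin{corollary}[A fixed plant]\label{cor:fixed}
Fix $(M,C)$ as in Assumption \ref{assum}, and let $n_o=\text{rank}\,W$. Let $\kappa_*$ be the infimum of all $\kappa$ such that the problems with this linear part can be $\epsilon$-solved in time $O(\epsilon^{-\kappa})$. Then $\kappa_*\le n_o+O(\sqrt{kn_o})$. Under SETH, $\kappa_*\ge n_o-O(\sqrt{kn_o})$. The constants in these two bounds are absolute.
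\end{corollary}
\textbf{Proof.} For small $\rho$, $\NN(\rho)$ is a constant multiple of $\rho^{-n_o}$. Theorem \ref{thm:time} gives $\kappa_*\le(1+\eta)n_o+O(k/\eta)$.

Let $\kappa_0=(1-\eta)n_o-22k/\eta$, and suppose $\kappa_0>0$. For a large instance as in (H), we can satisfy \eqref{eq:capacity} with $\epsilon^{-\kappa_0}$ within a constant factor of $w_0$. An algorithm with exponent $\kappa<\kappa_0$ would decide the instance in time $w_0^{\kappa/\kappa_0+o(1)}$, contradicting (H). Hence $\kappa_*\ge\kappa_0$. Since $n_o\ge k$, we may take $\eta$ of order $\sqrt{k/n_o}$. \qed

\begin{corollary}[A family of plants]\label{cor:family}
Assume SETH. For $\epsilon=1/j$ and all large integers $j$, let a pair $(M,C)$ as in Assumption \ref{assum}, a bound $\mu$, and a number $E(\epsilon)$ be computable in time polynomial in $j$. Suppose that $E(\epsilon)/\ell\to\infty$, that the ratio of consecutive values of $E$ tends to $1$, and that
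\[
\ln\NN(\epsilon^{1-\eta}\mu^{11})\ge(1-o(1))E(\epsilon).
\]
Then for no $\theta\in(0,1)$ can the problems with these linear parts be $\epsilon$-solved in time $e^{(1-\theta)E(\epsilon)}$.
\end{corollary}
\textbf{Proof.} Take $K$ from (H) for $\theta/2$. Given a large instance, choose the first $j$ with $(1-\theta/2)E\ge\ln w_0$. Then $(1-\theta/2)E=(1+o(1))\ln w_0$ and $1/\epsilon=w_0^{o(1)}$, so the second condition in \eqref{eq:capacity} holds. Lemma \ref{lem:taylor} gives $\ln w_0=O((\mu+\ell)\ell)$, so the first holds as well. The instance would be decided in time $w_0^{(1-\theta)/(1-\theta/2)+o(1)}=O(w_0^{1-\theta/2})$, contradicting (H). \qed

\subsection{Convex constraints on the full state}

One might hope to add the convex full-state constraints of \cite{lee} at polynomial cost. The Exponential Time Hypothesis (ETH), which excludes time $2^{o(N)}$ for 3-SAT with $N$ variables \cite{impagliazzo}, rules this out.

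\begin{proposition}\label{prop:full}
Add to \eqref{eq:const} a constraint $\tilde c(s,\xx(s))\le\epsilon$, where $\tilde c$ is $2$-Lipschitz and convex in the state. Under ETH, no algorithm finds $\epsilon$-solutions in time $2^{o(1/\epsilon)}$ times a polynomial in the input length, even for $M=0$ and $k=1$.
\end{proposition}
\textbf{Proof.} Given a 3-CNF formula with $N$ variables, take the state $(y,z)\in\R\times\R^N$, starting at $0$. Let $\dot y\in[-1,1]$ and $\dot z=(\frac12-s)_+a$ with $\|a\|\le1$. On $[\frac12,1]$, $z$ is constant, and it can be any vector of norm at most $1/8$.

Let $w=1/(8N)$, $s_i=\frac12+\frac i{2N}$ and $\epsilon=w/4$. Set $c=w-|y|-\min_i|s-s_i|$. Let $\tilde c$ be the maximum of the functions $|y-z_i|-|s-s_i|$ and, for each clause, $-w-\sum(\pm z_i)$. The sum runs over the three literals with their signs.

Given a satisfying assignment, move $z$ along a segment to the corresponding point of $\{\pm w\}^N$. Let $y=0$ on $[0,\frac12]$, and let $y$ interpolate the values $y(s_i)=z_i$ linearly. Its slope is at most $1/2$, and $c,\tilde c\le0$ throughout.

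Conversely, $c,\tilde c\le\epsilon$ forces $|z_i|\ge w-2\epsilon$. A clause falsified by the signs of $z$ would give $\tilde c\ge2w-6\epsilon>\epsilon$. An $\epsilon$-solution thus decides the formula, and $1/\epsilon=32N$. \qed

\section{Examples}
\label{sec:examples}

We evaluate the bounds for three classes of linear parts of arbitrary dimension, all under Assumption \ref{assum}. Table \ref{tab} summarizes the results. The upper bounds follow from Theorem \ref{thm:time} with small $\eta$, and the lower bounds from Corollary \ref{cor:family}. For each lower bound we describe a block with one output and take $k$ copies, which multiplies $\ln\NN$ by $k$. We write $\ell'=\ln(1/\rho)$, and $\nu\in(0,1/12)$ is a fixed rational number.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
linear part & Algorithm \ref{alg} & lower bound under SETH\\\hline\hline
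fixed, with $\text{rank}\,W=n_o$ & $(n_o+O(\sqrt{kn_o}))\,\ell$ & $(n_o-O(\sqrt{kn_o}))\,\ell$\\\hline
$\|M\|\le\Lambda$ & $\frac k2\,\ell^2/\ln\ell$ & $\frac k2\,\ell^2/\ln\ell$\\\hline
$M=M^\top\preceq0$, $\|M\|\le\epsilon^{-\nu}$ & $(1+2\nu)^2\,k\nu\ell^3/\pi^2$ & $(1-12\nu)^2\,k\nu\ell^3/\pi^2$\\\hline
$M=-M^\top$, $\|M\|\le\epsilon^{-\nu}$ & $O(\epsilon^{-\nu}\ell)$ & $\Omega(\epsilon^{-\nu}\ell)$
\end{tabular}
\caption{Logarithm of the worst-case running time as $\epsilon\to0$. Each entry holds up to a factor arbitrarily close to one. Factors of the running time that are polynomial in the input size are omitted.}
\label{tab}
\end{table}

\subsection{Bounded coupling and integrator chains}

Suppose $\|M\|\le\Lambda$, as for a network with bounded degrees and gains. Take $\mu=\Lambda$. By \eqref{eq:decay},
\[
\ln\NN(\rho)\le k\sum_{r\ge0}\big(\ell'+\Lambda-\ln(r!/\mu^r)\big)_+.
\]
Since $\ln(r!/\mu^r)=r\ln r+O(r)$, the last positive term has index $r_*=(1+o(1))\ell'/\ln\ell'$. The right side is therefore
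\[
k\big(r_*\ell'-\tfrac12r_*^2\ln r_*+O(r_*^2)\big)=\big(\tfrac k2+o(1)\big)\frac{\ell'^2}{\ln\ell'}.
\]

For the lower bound, take a chain of $n_1=\lfloor\ell/\ln\ell\rfloor$ integrators and observe its end. Then $\|M\|=1$, and the free output is $\sum_{r<n_1}x_rs^r/r!$. The Gramian is the Hilbert matrix scaled on both sides by $\text{diag}(1/r!)$. The Hilbert determinant is $\prod_{r<n_1}\big[(2r+1)\binom{2r}r^2\big]^{-1}=e^{-O(n_1^2)}$. For one chain and $\rho=2^{11}\epsilon^{1-\eta}$,
\[
\ln\NN(\rho)\ge n_1\ell'+\tfrac12\ln\det W\ge n_1\ell'-\tfrac12n_1^2\ln n_1-O(n_1^2)=\big(\tfrac12-\eta-o(1)\big)\frac{\ell^2}{\ln\ell}.
\]
Since $\eta$ is arbitrary, we have proved the following.

\begin{theorem}\textnormal{\textbf{(The optimal exponent for bounded coupling)}}\label{thm:sharp}
Consider the problems that satisfy Assumption \ref{assum} with $\|M\|\le\Lambda$. For every $\theta>0$ and all small $\epsilon$, they can be $\epsilon$-solved in time
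\[
\exp\Big(\big(\tfrac k2+\the\
\theta\big)\frac{\ln^2(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big)\,\Sigma^{O(1)}.
\]
Under SETH, no algorithm achieves this with $\frac k2-\theta$ in place of $\frac k2+\theta$, even for feasibility problems with a scalar control.
\end{theorem}

\subsection{Diffusive systems}

Suppose $M=M^\top\preceq0$ and $\|M\|\le\mu=\epsilon^{-\nu}$, as for a discretized heat equation. The discounted Gramian $X=\int_0^\infty e^{-2s}e^{Ms}C^\top Ce^{Ms}ds$ satisfies
\[
W\preceq e^2X,\qquad\|X\|\le\tfrac12,\qquad(I-M)X+X(I-M)=C^\top C.
\]
We use a result of Beckermann and Townsend \cite{beckermann}. If $P$ is symmetric with spectrum in $[1,\kappa]$ and $PX+XP$ has rank at most $k$, then the $(kr+1)$-st singular value of $X$ is at most $4e^{-\pi^2r/\ln(4\kappa)}\|X\|$. With $\kappa=\mu+1$, this gives
\[
\ln\NN(\rho)\le k\sum_{r\ge0}\Big(\ell'+2-\frac{\pi^2r}{2\ln(4\mu+4)}\Big)_+=(1+o(1))\frac{k}{\pi^2}\,\ell'^2\ln\mu.
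\]
Theorem \ref{thm:time} uses $\ell'=(1+\eta+2\nu)\ell$, which yields the upper bound in Table \ref{tab}.

For the lower bound, let $\eta=\nu/4$, $\rho=\epsilon^{1-\eta}\mu^{11}$ and $\bar\ell=(1-12\nu)\ell$. Choose $\theta=(1+o(1))\pi^2/(2\bar\ell)$ with $e^\theta$ rational, and set $\lambda_j=\lceil\ell^2\rceil e^{j\theta}$. Let $n_1$ be the largest perfect square with $\lambda_{n_1}\le\mu$, so that $n_1=(1+o(1))\nu\ell/\theta$. Take
\[
M=-\text{diag}(\lambda_1,\dots,\lambda_{n_1}),\qquad C=n_1^{-1/2}(1,\dots,1).
\]
The infinite-horizon Gramian $W_\infty$ is a Cauchy matrix, and
\[
\det W_\infty=\prod_j\frac1{2n_1\lambda_j}\prod_{i<j}\tanh^2\frac{(j-i)\theta}2.
\]
Moreover,
\[
-\sum_{j\ge1}\ln\tanh\frac{j\theta}2\le-\frac1\theta\int_0^\infty\ln\tanh\frac s2\,ds=\frac{\pi^2}{4\theta}.
\]
Since $\lambda_1\ge\ell^2$, we have $W_\infty\preceq W+\rho^2I$. The inequality $\max\{1,t^2\}\ge(1+t^2)/2$ then gives, for one block,
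\[
\ln\NN(\rho)\ge\frac12\ln\det\frac{W_\infty}{2\rho^2}\ge n_1\Big(\ell'-\frac12\ln(4n_1\mu)-\frac{\pi^2}{4\theta}\Big)\ge(1-o(1))\frac{n_1\bar\ell}2=(1-o(1))\frac{\nu\ell\bar\ell^2}{\pi^2}.
\]
This is the lower bound in Table \ref{tab}.

\subsection{Oscillatory systems}

Suppose $\|M\|\le\mu=\epsilon^{-\nu}$. Lemma \ref{lem:taylor} gives $\ln\NN(\epsilon^{1+\eta}\mu^{-2})=O(\mu\ell)$ for every such $M$.

Undamped oscillators attain this order. Let $n_1$ be the largest perfect square not exceeding $\mu/7$. Take $n_1$ planar rotations with angular frequencies $2\pi j$, $1\le j\le n_1$, and observe $n_1^{-1/2}$ times the sum of their first coordinates. By orthogonality of the trigonometric system, all $2n_1$ singular values equal $(2n_1)^{-1/2}$.

Replace the frequencies by rational numbers within $1/(4\sqrt{n_1})$. The observation map changes by at most the same amount, so all $2n_1$ singular values remain at least $1/(4\sqrt{n_1})$. With $\eta=\nu/4$,
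\[
\ln\NN(\epsilon^{1-\eta}\mu^{11})\ge2n_1(1-12\nu)\ell=\Omega(\mu\ell).
\]
Thus, for the same bound on $\|M\|$, diffusive systems are solvable in quasi-polynomial time, whereas under SETH oscillatory systems require time exponential in a power of $1/\epsilon$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have studied global optimal control when the nonlinearity, the costs and the obstacles depend on a fixed number of outputs of a linear time-invariant part. Under Assumption \ref{assum}, the observability Gramian bounds both the running time of the multiscale Lax formula and, from below, the size of the Subset Sum targets that the plant can encode. For bounded coupling and under SETH, this determines the exponent of the running time, including its leading constant.

These are asymptotic results. The polynomial factor in Theorem \ref{thm:time} is large, and we have not implemented Algorithm \ref{alg}. It remains open 1) to remove the powers of $\mu$ between Theorems \ref{thm:time} and \ref{thm:hard}, 2) to find the exponent when $\varphi$ also takes values in a fixed low-dimensional subspace, and 3) to find the exponent for two-player games, where the reduction to sumsets does not apply.

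\appendices

\section{Proof of Lemma \ref{lem:round}}
\label{app:round}

Use coordinates $x_j$ in an orthonormal eigenbasis of $W_\tau$, and set $s_j=\sigma_j(\tau)/\sqrt\tau\le e^\Lambda$. Choose an integer $r=O(\ln(1/\rho))$ with $e^\Lambda/r!\le\rho$, and define
\[
\|x\|_{[\tau]}\coloneqq4r\sqrt\mu\,\Big(\sum_j(s_j^2+\rho^2)x_j^2\Big)^{1/2}.
\]

\noindent(i) Proof of property 1).

The upper bound is immediate. Each $s\in[0,\tau]$ lies in a subinterval $J\subset[0,\tau]$ of length $u=\min\{\tau,1/\mu\}$. By Lemma \ref{lem:taylor}, $Ce^{M\cdot}x$ is within $\rho\|x\|$ on $J$ of a polynomial $P$ of degree less than $r$. Expanding in Legendre polynomials and using $\sum_{i<r}(2i+1)=r^2$, we obtain
\[
\max_J\|P\|\le r\Big(\frac1u\int_J\|P\|^2\Big)^{1/2}.
\]
Since $\tau/u\le\mu$,
\[
\|Ce^{Ms}x\|\le r\sqrt\mu\Big(\sum_js_j^2x_j^2\Big)^{1/2}+(r+1)\rho\|x\|\le\|x\|_{[\tau]}.
\]

\noindent(ii) Proof of properties 2) and 3).

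If $s_j\ge\rho$, round $x_j$ toward zero to a multiple of $R\rho/s_j$. Otherwise, replace $x_j$ by zero. This gives $\|\hat x\|\le\|x\|$ and property 3). Let $D$ be the number of indices with $s_j\ge\rho$. Each of them satisfies $s_j|x_j-\hat x_j|\le R\rho$, and $|x_j-\hat x_j|\le|x_j|$ for all $j$. Therefore
\[
\sum_j(s_j^2+\rho^2)(x_j-\hat x_j)^2\le(D+2)\rho^2R^2.
\]
Lemma \ref{lem:taylor} gives $D=O(\mu\ln(1/\rho))$, which completes property 2). \qed

\section{Finite Precision}
\label{app:bits}

Matrix exponentials, their integrals against polynomials, and Gramians can be computed to accuracy $(\epsilon/n)^K$, for any constant $K$, in time polynomial in $\Sigma$, $\mu$ and $\ell$. The same holds for the diagonalization of a symmetric matrix with that backward error. We take $K$ to be a large absolute constant, and we request the same accuracy from the oracle and from the initial state. No gap between eigenvalues is needed.

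\noindent(i) Algorithm \ref{alg}.

The term $\rho^2\|x\|^2$ and the factor $4$ in Appendix \ref{app:round} absorb the backward error. The bound $4b_j+1\le5b_j$ on the box size changes by a factor of at most $2$ over all coordinates. To keep computed vectors within the radii \eqref{eq:radii}, multiply each by $1-\epsilon^{10}$ before rounding.

Each numerical error then acts as one more error in part (i) of the proof of Lemma \ref{lem:track}, with Euclidean norm $O(\epsilon^{10})$. There are $O(1/\delta)\le\epsilon^{-3}$ of them, so their total effect is $o(\gamma)$. The distance test has slack $\gamma/4$, and the test on $c$ has slack of order $\epsilon$.

\noindent(ii) Theorem \ref{thm:hard}.

Replace $W'$ by a rational positive semidefinite approximation. Then $\mathcal K$ and $Z$ are rational subspaces and can be computed exactly. The inequalities \eqref{eq:interlace} and the bound on $\|\xx(t_*)\|_{W'}$ change by $O(\epsilon^2)$.

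Approximate diagonalization gives rational vectors $f_j\in Z$ whose $W'$-Gram matrix is $9\epsilon^2(I+o(1))$. Nonzero integer combinations still have $W'$-norm at least $(3-o(1))\epsilon$, which suffices in Step 5. Finally, choose rational $p_i$ that satisfy \eqref{eq:pi} up to an error $\epsilon^2/S$. This adds $O(\epsilon^2)$ to \eqref{eq:voc}, which Steps 4 and 5 allow. \qed

\end{document}
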